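# How far the weak law for Markov model estimation using the IDM can be improved

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a 2004 report [1], Quaeghebeur proves a weak law for the imprecise Dirichlet model [2], or IDM, applied to one trajectory $x_0x_1\cdots x_n$ of a regular Markov model (MM). The estimate is further than $\varepsilon$ from the transition matrix $\Theta$ with probability at most $O(1)/(\varepsilon\sqrt{n\rho})$, where $\rho$ is an equilibrium probability. Both $\rho$ and the constant depend on the unknown $\Theta$, so this law provides no error bars.

The IDM has error bars of its own, namely its *credible bounds*. The ideal form of the weak law would say that a bound with credibility $1-\alpha$ misses with probability at most $\alpha$, for every $\Theta$ and every $n$.

For an independent sample of fixed size this is true as soon as the initial strength is at least 1. At strength 1 the credible bound for an expectation is Gaffke's bound [3], whose validity was proved by Vlassis and Thomas [4]; see also [5, Theorem 2.1]. It can fail under general sequential dependence, as follows from [6, Example 3.4].

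In a MM the transitions out of a state are independent, but their number depends on their outcomes. The effect of stopping rules on coverage is studied in [7] for a scalar parameter and in [8] for the two-category IDM. The empirical bounds for MMs in [9] pay for the random sample size with a factor $\sqrt{\log\log n}$ in the width. The mixing-free bounds in [10], which concern a different loss, also carry logarithmic factors.

This report determines how much of the ideal law holds for finite MMs.

- **It is false for every initial strength and every level.** The counterexamples are regular three-state MMs, and they concern an expectation under a single row of $\Theta$. As $\alpha\to0$, the miss probability reaches $(2-o(1))\alpha$.
- **For one row and strength at least 1, it is true up to an absolute constant.** This needs no regularity and holds for every $n$ and every number of states.
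- **For two rows, it is false even up to a constant**, whatever the strength.

We have not found these results in the literature. The constant in the second one is large, and we do not determine its best value.

### 1.1 Notation

We keep the notation of [1] where possible:

- $\theta_{j|i}$ are the elements of $\Theta$, and the initial state $x_0$ is fixed;
- $n_{ij}$ counts the observed transitions $ij$, and $n_{i+}=\sum_jn_{ij}$;
- $h>0$ is the initial strength of each row, and $t^{(n)}_{j|i}=(ht^{(0)}_{j|i}+n_{ij})/(h+n_{i+})$;
- $P$ and $E$ refer to the trajectory, while $P^*$ and $E^*$ refer to the posterior, with the data held fixed;
- $\Gamma_a$ and $\Gamma'_a$ are gamma variables with shape $a$ and scale 1 (zero if $a=0$), and $V_k$ are unit exponentials, all independent;
- $\Phi$ and $\varphi$ are the standard normal distribution function and density.

## 2 The credible bound

Under the posterior, the rows of the transition matrix are independent and Dirichlet with parameters $ht^{(0)}_{j|i}+n_{ij}$. Each $\boldsymbol t^{(0)}_{\cdot|i}$ ranges over the open unit simplex.

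A *$k$-row functional* is a map
$$\Psi(\Theta)=\sum_{i\in\mathcal I}\sum_j\theta_{j|i}f_i(j),\qquad|\mathcal I|=k,$$
with real functions $f_i$. Its *lower credible bound* at level $\alpha$ is the infimum, over all priors of the model, of the posterior $\alpha$-quantile of $\Psi$. There is a *miss* when the true value lies strictly below this bound. Upper bounds are covered by changing the sign of $\Psi$.

The posterior contribution of row $i$ is distributed as
$$\frac{\sum_j(\Gamma_{n_{ij}}+\Gamma'_{ht^{(0)}_{j|i}})f_i(j)}{\sum_j(\Gamma_{n_{ij}}+\Gamma'_{ht^{(0)}_{j|i}})}.$$
It can only decrease when all the prior weight is moved to a minimizer of $f_i$. Doing so in every row gives the *extreme posterior*, which is a weak limit of posteriors of the model. Let $K$ be the probability, under the extreme posterior, that $\Psi$ is at most its true value. Stochastic domination and weak convergence give, respectively, the two inclusions
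$$\{K<\alpha\}\subseteq\{\text{miss}\}\subseteq\{K\le\alpha\}.\tag{1}$$

Consider one row $i$, with function $f$ and true value $\mu$. If $\mu=\min f$, then $K=1$ almost surely. Otherwise, let $z_k$ be the value of $(f-\mu)/(\mu-\min f)$ at the destination of the $k$-th transition out of $i$. Then $z_k\ge-1$ and $Ez_k=0$. Writing $\nu=n_{i+}$, we have
$$K=K_h=P^*\Big(\sum_{k=1}^\nu z_kV_k\le\Gamma_h\Big).\tag{2}$$

## 3 Putting bounds on the miss probability

Let $\mathrm{err}_k(h,\alpha)$ be the supremum of $P(\text{miss})$ over all finite MMs, initial states, lengths $n$ and $k$-row functionals.

**Theorem.** *There is an absolute constant $\alpha_0>0$ such that, for every $h>0$,*
$$\mathrm{err}_1(h,\alpha)>\alpha\qquad\text{for all }0<\alpha<1,\tag{3}$$
$$\liminf_{\alpha\to0}\ \mathrm{err}_1(h,\alpha)/\alpha\ge2,\tag{4}$$
$$\mathrm{err}_2(h,\alpha)\ge\alpha\,[\log(1/\alpha)]^{1/5}\qquad\text{for all }0<\alpha<\alpha_0.\tag{5}$$
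*These three bounds remain true when the supremum is restricted to regular MMs with three states.*

*In the other direction, let $C=10^6$ and $0<\alpha<1$, and define $c$ by $P^*(\Gamma_h\ge c)=\alpha$. Then*
$$\mathrm{err}_1(h,\alpha)\le C\alpha\qquad\text{if }h\ge1,\tag{6}$$
$$e^{-c}\le\mathrm{err}_1(h,\alpha)\le Ce^{-c}\qquad\text{if }h<1.\tag{7}$$

Section 4 reduces the theorem to three statements, which are proved in Section 5.

## 4 Splitting up the problem

### 4.1 A three-state model

For an integer $m\ge2$, take $n=m^3$, $x_0=1$ and
$$\Theta=\begin{pmatrix}\frac12(1-m^{-2})&\frac12(1-m^{-2})&m^{-2}\\1&0&0\\m^{-3}&0&1-m^{-3}\end{pmatrix}.$$
This MM is regular. All three counts $n_{i+}$ tend to infinity in probability with $m$, so any fixed strength becomes negligible. However, the rare transition from 1 to 3 interrupts the sampling of row 1, and this effect persists.

Define $\zeta$ by $\Phi(-\zeta)=\alpha$ and put $H=\varphi(\zeta)/\alpha$. For $s>0$ and $\gamma\ge0$, consider
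$$\Psi=\theta_{1|1}-\theta_{2|1}+\frac{sm}{H}\theta_{3|1}+\frac{\gamma m^2}{H}\theta_{1|3}.\tag{8}$$
This is a one-row functional if $\gamma=0$ and a two-row functional otherwise.

Let $J$ be Poisson with mean 1. Given $J$, let $L$ be gamma with shape $J+1$ and scale 1. Put
$$\xi=(J+1)\log\Big(1+\frac s{\sqrt L}\Big)+J\log(1+\gamma\sqrt L)-(s+\gamma)\sqrt L.$$
We will show that, for every $h>0$,
$$\liminf_{m\to\infty}P(\text{miss})\ge\alpha\,E\exp\Big(\xi-\frac{\xi^2}{2H^2}\Big).\tag{9}$$

Each of (3)–(5) follows from (9) by a choice of $s$ and $\gamma$. To prepare for this, write
$$p_j(\mu)=e^{-\mu}\mu^j/j!,\qquad\mu_1=1+\gamma\sqrt L,\qquad\mu_2=L+s\sqrt L.$$
The joint density of $(J,L)$ is $p_J(1)p_J(L)$, and direct multiplication gives
$$e^\xi\,p_J(1)p_J(L)=p_J(\mu_1)p_J(\mu_2)\frac{\mu_2}L.\tag{10}$$

**Deduction of (3).** Take $\gamma=0$ and let $s\to0$. The expectation in (9) is at least $1+E\xi-E\xi^2/(2H^2)$. Since $|\xi|/s\le(J+1)/\sqrt L+\sqrt L$, dominated convergence gives
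$$\frac{E\xi}s\to E\frac{J+1-L}{\sqrt L}=E\frac{\Gamma(J+\frac12)}{2\,J!}>0.$$
Also, $\xi^2/s\to0$ pointwise. For $s\le1$, the inequality $\log(1+u)\le\sqrt u$ bounds $\xi^2/s$ by the integrable variable $2(J+1)^2/\sqrt L+2L$. Hence $E\xi^2=o(s)$, and the expectation in (9) exceeds 1 for small $s$.

**Deduction of (4).** Take $\gamma=0$ and fix $s$. As $\alpha\to0$ we have $H\to\infty$, so the expectation in (9) tends to $Ee^\xi$. Use (10) and change the integration variable from $L$ to $\mu_2$:
$$Ee^\xi=\sum_jp_j(1)\int_0^\infty p_j(\mu_2)\,\frac{\sqrt L+s}{\sqrt L+s/2}\,d\mu_2.$$
The fraction is at most 2. At fixed $\mu_2$ it tends to 2 as $s\to\infty$, because $\sqrt L\le\mu_2/s$. Each $p_j$ integrates to 1, so $Ee^\xi\to2$.

**Deduction of (5).** Take $s=\gamma=H^{9/10}$ and restrict the expectation in (9) to
$$1\le L\le2,\qquad|J-\mu_1|\le2\sqrt{\mu_1}.$$
On this set $|\xi|=O(s\log s)=o(H)$ uniformly as $\alpha\to0$. Moreover $\mu_2-\mu_1=L-1\in[0,1]$, so $p_j(\mu_2)\ge p_j(\mu_1)/e$.

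For each $L$ there are at most $5\sqrt{\mu_1}$ admissible values of $j$. By Tchebycheff's inequality their $p_j(\mu_1)$ sum to at least $3/4$. By the Cauchy–Schwarz inequality their $p_j(\mu_1)^2$ therefore sum to at least $1/(9\sqrt{\mu_1})$. Since $\mu_2/L\ge\mu_1/2$ and $\mu_1\ge s$, equation (10) shows that the expectation in (9) is at least
$$(1-o(1))\frac{\sqrt s}{18e}.$$
As $H\sim\sqrt{2\log(1/\alpha)}$, this is of order $[\log(1/\alpha)]^{9/40}$, which proves (5).

### 4.2 Reducing the upper bounds

We return to a general row, as in (2). For $0\le\lambda\le1$, put
$$M_\lambda=\prod_{k=1}^\nu(1+\lambda z_k).$$
This product is standard, and varying $\lambda$ instead of the sample size is also the point of view of [6]. For $0<\lambda<1$, define
$$r_k=\frac{\lambda(1-\lambda)z_k}{1+\lambda z_k}\in[-1,1],\qquad R=\sum_{k=1}^\nu r_k^2,\qquad w=\frac1{\sqrt{12+R}},$$
$$a=\sqrt{200\alpha M_\lambda},\qquad v=\sqrt w,\qquad\Delta=(a-v)_+,\qquad I=\int_0^1\frac{\Delta\,v\,R}{\lambda(1-\lambda)}\,d\lambda.$$
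We will show that
$$EM_1=1\quad\text{and}\quad EI\le1600\alpha,\tag{11}$$
and that, for $\alpha\le10^{-6}$ and every sample,
$$K_1\le\alpha\quad\Longrightarrow\quad M_1\ge\frac1{32\alpha}\ \text{ or }\ I\ge\frac1{600}.\tag{12}$$

**Deduction of (6).** By Markov's inequality, the two alternatives in (12) have probabilities at most $32\alpha$ and $960000\alpha$. Thus
$$P(K_1\le\alpha)\le C\alpha,\tag{13}$$
and this is trivially true for $\alpha>10^{-6}$ as well. For $h\ge1$, equation (2) gives $K_h\ge K_1$. So (6) follows from (1).

**Deduction of (7).** Let $h<1$ and put $\chi(u)=P^*(\Gamma_h\ge-\log u)$ for $0<u\le1$. Its derivative is $(-\log u)^{h-1}/\Gamma(h)$, so $\chi$ is increasing and convex. With $Y=(\sum_kz_kV_k)_+$, Jensen's inequality gives
$$K_h=E^*\chi(e^{-Y})\ge\chi(E^*e^{-Y})=\chi(K_1).$$
Hence $K_h\le\alpha$ implies $K_1\le e^{-c}$, and (13) gives the upper bound.

For the lower bound, fix $y>c$. Take two states, both rows equal to $(1-y/n,\,y/n)$, $x_0=1$ and $\Psi=\theta_{1|1}$. The event $n_{11}=n$ has limiting probability $e^{-y}$. On this event $K\to P^*(\Gamma_h\ge y)<\alpha$. Now let $y$ decrease to $c$.

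## 5 Bounding the probabilities

### 5.1 Investigating (9)

The trajectory alternates between independent sojourns in $\{1,2\}$ and in state 3. The latter have geometric lengths with mean $n$. In each of the former, the number of transitions out of state 1 is geometric with mean $m^2$. All but the last of these go to 1 or 2 according to fair coin tosses.

Since $m^2=o(n)$, the sojourns in $\{1,2\}$ take negligible time on the scale $n$. On that scale the returns from state 3 converge to a unit-rate Poisson process, independent of those sojourns, and $P(x_n=3)\to1$. Hence $n_{13}=n_{31}+1$ with probability tending to 1, and
$$\Big(n_{31},\ \frac{n_{1+}}{m^2},\ \frac{n_{11}-n_{12}}m,\ \frac{n_{3+}}n\Big)\to(J,\ L,\ \sqrt L\,Z,\ 1)$$
in distribution. Here $Z$ is standard normal and independent of $(J,L)$.

Take any deterministic sequence of counts that converges in this way, with $L>0$, $n_{31}=J$ and $n_{13}=J+1$. Under the extreme posterior, $m\Psi$ is distributed as
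$$\frac{(\Gamma_{n_{11}}-\Gamma_{n_{12}+h})/m+s\Gamma_{J+1}/H}{(\Gamma_{n_{11}}+\Gamma_{n_{12}+h}+\Gamma_{J+1})/m^2}+\frac{\gamma\Gamma'_J/H}{(\Gamma'_J+\Gamma'_{n_{33}+h})/n}.$$
The true value of $m\Psi$ is $(s+\gamma)/H$. Subtract it and multiply by $\sqrt L$. By the central limit theorem, the result converges in distribution to $Z+W+S/H$, where $W$ is an independent standard normal and
$$S=\frac s{\sqrt L}(\Gamma_{J+1}-L)+\gamma\sqrt L\,(\Gamma'_J-1).$$
The limit law is continuous, so along this sequence
$$K\to K_\infty=E^*\Phi(-Z-S/H).$$
By the extended continuous mapping theorem, $K\to K_\infty$ in distribution for the random counts. Together with (1), this gives
$$\liminf_{m\to\infty}P(\text{miss})\ge P(K_\infty<\alpha).$$

The function $\log\Phi$ has derivative $H$ at $-\zeta$, and its second derivative lies in $[-1,0]$ everywhere. So for all real $u$,
$$\alpha\exp\Big(u-\frac{u^2}{2H^2}\Big)\le\Phi\Big(-\zeta+\frac uH\Big)\le\alpha e^u.$$
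The gamma Laplace transform gives $E^*e^{-S}=e^{-\xi}$. The right-hand inequality therefore yields
$$K_\infty\le\alpha\exp\big(H(\zeta-Z)-\xi\big).$$
Thus $K_\infty<\alpha$ whenever $Z>\zeta-\xi/H$. Given $(J,L)$, this event has probability $\Phi(-\zeta+\xi/H)$. The left-hand inequality now proves (9).

### 5.2 Investigating (11)

Condition on the first time $T$ at which the MM is in state $i$. If $T\ge n$, then $\nu=0$, $M_1=1$ and $I=0$, so assume $T<n$.

Describe the $k$-th excursion from $i$ by $y_k=(z_k,l_k)$, where $l_k$ is its length, truncated at $n$. If an excursion never ends, continue the sequence with independent copies. By the strong Markov property, the $y_k$ are independent and identically distributed on a finite set. The sample size is the bounded stopping time
$$\nu=\min\{k:l_1+\dots+l_k\ge n-T\}.$$
Optional stopping gives $EM_\lambda=1$ for all $\lambda\in[0,1]$. Let $X$ be the multiset $\{y_1,\dots,y_\nu\}$.

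**Deleting an excursion.** Suppose that a real function $G$ on finite multisets satisfies $EG(A\cup\{y_1\})\ge G(A)$ for every fixed $A$. We claim that
$$E\sum_{k=1}^\nu\big[G(X\setminus y_k)-G(X)\big]\le0.\tag{14}$$

Fix $k$, and let $y'_1,y'_2,\dots$ be the infinite sequence with $y_k$ removed. Define $\nu'$ and $X'$ from this sequence. The event $B=\{\nu\ge k\}=\{\nu'\ge k\}$ depends only on $y_1,\dots,y_{k-1}$. On $B$ we have
$$X\setminus y_k=\{y'_1,\dots,y'_{\nu-1}\},\qquad k-1\le\nu-1\le\nu'.$$
The last inequality holds because putting $y_k$ back only adds to the elapsed time.

Given $y_1,\dots,y_k$, the process $G(\{y'_1,\dots,y'_j\})$, $j\ge k-1$, is a submartingale. On $B$, both $\nu-1$ and $\nu'$ are bounded stopping times for the sequence $y'$. Hence
$$E[\mathbf 1_BG(X\setminus y_k)]\le E[\mathbf 1_BG(X')]=E[\mathbf 1_BG(X)],$$
where the equality holds because $y'$ and $y$ have the same law. Summing over $k$ proves (14).

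**Choosing the function.** Fix $0<\lambda<1$ and take
$$G_\lambda=\Delta^2=\big(\sqrt{200\alpha M_\lambda}-\sqrt w\big)_+^2.$$
It is convex in $M_\lambda$ and nonincreasing in $w$. Adding an excursion multiplies $M_\lambda$ by a factor with mean 1 and cannot increase $w$. So (14) applies to $G_\lambda$.

Put $q_k=(1+\lambda z_k)^{-1/2}$. Then
$$q_k\le(1-\lambda)^{-1/2},\qquad r_k=(1-\lambda)(1-q_k^2).$$
Deleting $y_k$ replaces $a$ by $q_ka$ and $v$ by $(1+\delta_k)v$. Here $1\le(1+\delta_k)^4\le1+r_k^2/12$, so $0\le\delta_k\le r_k^2/48$.

For $\kappa\ge0$ we have $u_+^2\ge2\kappa u-\kappa^2$. Apply this with $u=q_ka-(1+\delta_k)v$ and $\kappa=q_k\Delta$, and use $\Delta^2=\Delta(a-v)$. The result is
$$G_\lambda(X\setminus y_k)-G_\lambda(X)\ge\Delta a(q_k^2-1)+\Delta v\big[(1-q_k)^2-2q_k\delta_k\big].$$
On the other hand, differentiation gives
$$\lambda\,\partial_\lambda G_\lambda(X)=\Delta a\sum_k(1-q_k^2)+\Delta v\,\frac{\lambda\,\partial_\lambda R}{2(12+R)}.$$
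When we sum the first formula over $k$ and add the second, the terms in $\Delta a$ cancel.

Three terms remain. Since $\sqrt{1-\lambda}\,(1+q_k)\le2$, the first two satisfy
$$(1-q_k)^2=\frac{r_k^2}{(1-\lambda)^2(1+q_k)^2}\ge\frac{r_k^2}{4(1-\lambda)},\qquad2q_k\delta_k\le\frac{r_k^2}{24(1-\lambda)}.$$
Since $\lambda\,\partial_\lambda r_k=r_k\big(q_k^2-\frac\lambda{1-\lambda}\big)$, the third satisfies
$$\frac{\lambda\,\partial_\lambda R}{2(12+R)}\ge-\frac R{12(1-\lambda)}.$$
As $\frac14-\frac1{24}-\frac1{12}=\frac18$, we obtain
$$\sum_{k=1}^\nu\big[G_\lambda(X\setminus y_k)-G_\lambda(X)\big]+\lambda\,\partial_\lambda G_\lambda(X)\ge\frac{\Delta vR}{8(1-\lambda)}.$$
Take expectations, which are finite sums here, and use (14):
$$\frac d{d\lambda}EG_\lambda(X)\ge\frac18\,E\frac{\Delta vR}{\lambda(1-\lambda)}.$$
Because $0\le EG_\lambda(X)\le200\alpha\,EM_\lambda=200\alpha$, integration over $(0,1)$ gives $EI\le1600\alpha$. This proves (11).

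### 5.3 Investigating (12)

We use three facts about a log-concave density $g$ on the line with mean 0, variance $\sigma^2$ and distribution function $F$. First, $F$ is log-concave. Second, $F(0)\ge1/e$. Third, $g(0)\ge1/(8\sigma)$. The last two are [11, Lemmas 5.4 and 5.5].

**Locating a good $\lambda$.** Fix a sample with $K_1\le\alpha\le10^{-6}$. Put $z_0=-1$ and $U=\sum_{k=0}^\nu z_kV_k$. Then $U$ has a log-concave density and $K_1=P^*(U\le0)$. Since $K_1<1/e$, the second fact forces $\sum_{k=0}^\nu z_k>0$.

So $(1-\lambda)M_\lambda$ increases at $\lambda=0$, and it vanishes at $\lambda=1$. It therefore has a maximizer $\hat\lambda\in(0,1)$. We mark values at $\hat\lambda$ with a hat. Stationarity says that
$$\sum_{k=1}^\nu\hat r_k=\hat\lambda.$$

Tilting the law of $U$ by $e^{-\hat\lambda U}$ gives
$$K_1=\frac{E^*[e^{\hat\lambda\tilde U};\ \tilde U\le0]}{(1-\hat\lambda)\hat M},\qquad\tilde U=\sum_{k=0}^\nu\frac{z_kV_k}{1+\hat\lambda z_k}.$$
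The variable $\tilde U$ is log-concave with mean 0, and its variance satisfies $\hat\lambda^2(1-\hat\lambda)^2\sigma^2=\hat R+\hat\lambda^2$. Let $g$ and $F$ be its density and distribution function. Log-concavity gives $F(-u)\le F(0)e^{-ug(0)/F(0)}$, so
$$E^*[e^{\hat\lambda\tilde U};\ \tilde U\le0]=\int_0^\infty\hat\lambda e^{-\hat\lambda u}[F(0)-F(-u)]\,du\ge\Big[\frac1{F(0)}+\frac{\hat\lambda}{g(0)}\Big]^{-1}\ge\frac1{e+8\hat\lambda\sigma}.$$
It follows that
$$\frac1\alpha\le\frac1{K_1}\le\hat M\Big(e+8\sqrt{\hat R+1}\Big)\le\frac{9\hat M}{\hat w}.\tag{15}$$

Now write $\lambda=\hat\lambda+\tau\hat\lambda(1-\hat\lambda)$, so that $M_\lambda=\hat M\prod_{k=1}^\nu(1+\tau\hat r_k)$. We have $\log(1+u)\ge u-u^2$ for $u\ge-2/3$. So whenever all $|\tau\hat r_k|\le2/3$,
$$M_\lambda\ge\hat M\exp(\tau\hat\lambda-\tau^2\hat R).\tag{16}$$

**The case $\hat R\le1/9$.** Here (15) gives $\hat M\ge1/(32\alpha)$, and (16) applies for $|\tau|\le2$. If $\hat\lambda<1/2$, the choice $\tau=-1/(1-\hat\lambda)$ gives $1=M_0\ge\hat Me^{-13/9}$, which is impossible. So $\hat\lambda\ge1/2$. The choice $\tau=1/\hat\lambda$ then gives $M_1\ge\hat M\ge1/(32\alpha)$.

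**The case $\hat R>1/9$.** Let $0\le\tau\le\hat w$, and note that $\hat w<1/3$. By (16), $M_\lambda\ge\hat M/e$. Further,
$$b:=\frac{\lambda(1-\lambda)}{\hat\lambda(1-\hat\lambda)}=\big(1+\tau(1-\hat\lambda)\big)(1-\tau\hat\lambda)\in\Big[\frac23,\frac43\Big],\qquad r_k=\frac{b\,\hat r_k}{1+\tau\hat r_k}.$$
Hence $R\ge\hat R/4$. This gives $w\le2\hat w$. It also gives $wR\ge\hat w\hat R/4$, because $R/\sqrt{12+R}$ increases with $R$. By (15),
$$\frac{a^2}{v^2}=\frac{200\alpha M_\lambda}w\ge\frac{200}{18e}>4,$$
so $\Delta v\ge v^2=w$. Finally, $d\lambda/(\lambda(1-\lambda))=d\tau/b$. This range of $\tau$ alone therefore gives
$$I\ge\frac{3\hat w}4\cdot\frac{\hat w\hat R}4=\frac3{16}\cdot\frac{\hat R}{12+\hat R}\ge\frac3{16\cdot109}>\frac1{600}.$$
This proves (12), and with it the theorem.

## 6 Combining the bounds

Inequality (13) contains a version of the weak law of [1] in which nothing depends on the unknown MM. Fix a state $i$, a function $f$ with values in $[0,1]$, and $y>0$. For every $h>0$ and every $n$,
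$$P\bigg(\sup_{\boldsymbol t^{(0)}_{\cdot|i}}\Big|\sum_j(t^{(n)}_{j|i}-\theta_{j|i})f(j)\Big|>\frac{h+y\sqrt{n_{i+}}}{h+n_{i+}}\bigg)\le2Ce^{-2y^2}.$$

To see this, note that the event forces $\nu>0$ and $\sqrt\nu\,|\bar f-\mu|>y$, where $\bar f$ is the observed average of $f$. This remains so after rescaling $f$ to have minimum 0 and maximum 1. If $\bar f>\mu$, take $\lambda=(\bar f-\mu)/(1-\mu)$. Concavity of the logarithm and Pinsker's inequality give $\log M_\lambda\ge2\nu(\bar f-\mu)^2$. Also $K_1\le E^*\exp(-\lambda\sum_{k\ge1}z_kV_k)=1/M_\lambda$. So (13) applies with $\alpha=e^{-2y^2}$. The other tail follows by using $1-f$.

The theorem shows how much further the IDM's own error bars can take us. In (7) we have $e^{-c}\sim\Gamma(h)\,\alpha[\log(1/\alpha)]^{1-h}$. Equations (3), (6) and (7) therefore fix the order of the worst miss probability for one row. For every fixed $h>0$, as $\alpha\to0$,
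$$\mathrm{err}_1(h,\alpha)\asymp\alpha\,[\log(1/\alpha)]^{\max\{1-h,\,0\}}.$$
Strength 1 is thus exactly what is needed to obtain the nominal order. By (3) and (4), no strength obtains the nominal level, or a constant below 2. By (5), no strength preserves even the nominal order for two rows.

Two questions remain open. We do not know the true order of $\mathrm{err}_2$. Nor do we know the best constant in (6): our value $10^6$ says nothing at conventional levels, and we have no example that requires more than 2.
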